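\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype,enumitem,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\artanh}{artanh}

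\title{Promise-Free Training for Deep Equilibrium Networks:
Polynomial Bit Complexity with a Near-Minimal Channel Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time trainer for $\tanh$ deep equilibrium
networks (DEQs) whose recurrent matrix can be changed only through rank-one
channels. Borisevich recently showed that $3(b+\ell)$ passes and channels
reduce a residual of size $2^\ell$ to $2^{-b}$, provided that each pass comes
with realization, region, and backend certificates. Our trainer needs none of
these promises. For every rational $n\times n$ recurrent matrix with
$n\ge100$, any $m\le(n-99)^2$ distinct rational inputs, and any rational
labels, it computes an input layer, a readout, and at most
$n-\lfloor\sqrt{(n-99)^2-m}\rfloor$ channels that interpolate to accuracy
$2^{-b}$. It makes one closed-form update, at a bit cost polynomial in $b$ and
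the instance length.

The channel count does not depend on $b$ or $\ell$. It is worst-case optimal
up to an additive constant when $m/n^2$ is bounded away from one, and the limit
on $m$ is optimal up to the value of the constant $99$. Fixed-point iteration
evaluates the trained network at every input. The equilibrium is also unique
if the symmetric part of the frozen matrix is polynomially bounded above. Under
explicit conditions on the remaining weights and the label range, training the
channels alone suffices.
\end{abstract}

\section{Introduction}
A deep equilibrium network (DEQ) makes its prediction from a solution of a
fixed-point equation~\cite{bai2019}. Every change to its weights is therefore
subject to two requirements: it should move the predictions toward the labels,
and it should leave an equation that can still be solved. This leads to three
questions. Can both requirements be met in polynomial time on all data? How
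much of the recurrent matrix has to change? Must that amount grow with the
requested accuracy?

Borisevich~\cite{borisevich2026} studies training as interpolation to accuracy
$2^{-b}$ in the bit model, with the recurrent matrix modified by a reserve of
rank-one channels. The main theorem there, Theorem~7.9, uses at most
$3(b+\ell)$ passes and channels from an initial residual $2^\ell$, and has
polynomial cost on a promise class. The promise covers every pass. The
equilibrium must stay well posed on the pass region, a channel must realize the
current residual whenever the existing parameters cannot, and a
polynomial-time backend for the whole pass must be available. That paper leaves
open the construction of such certificates for a nontrivial family of DEQs
\cite[Sections~2.3 and~2.5]{borisevich2026}.

We solve the same interpolation problem for $\tanh$ networks with no promise
(Theorem~\ref{thm:main}). The frozen recurrent matrix and the labels are
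arbitrary. The $m$ inputs need only be distinct, and may be exponentially
close. With $n$ states and $m\le(n-99)^2$, the reserve is
\begin{equation}\label{eq:reserve}
 R_*(n,m)=n-\Bigl\lfloor\sqrt{(n-99)^2-m}\Bigr\rfloor
         =\frac m{2n}+O\Bigl(1+\frac{m^2}{n^3}\Bigr)
\end{equation}
channels, whatever the precision and the initial residual. The sequence of
passes is replaced by one closed-form update. The trainer never evaluates the
network.

The proof constructs a certified training region. It is an $m$-parameter family
of networks, all equipped with an inference certificate, on which the
parameter-to-output map is as close to the identity as we wish
(Theorem~\ref{thm:chart}). The region is large enough to contain the label
vector, so the labels themselves can be used as parameters. Straight output
paths also lift exactly in this family (Corollary~\ref{cor:lift}).

A dimension count shows that no method can guarantee every accuracy with fewer
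than $n-\sqrt{(n+2)^2-m}$ channels (Corollary~\ref{cor:sharp}). Thus
polynomial-time training uses all but $O(n)$ of the $R(2n-R)$ degrees of
freedom of a rank-$R$ update. At full rank it fits any $m$ samples with
$\lceil\sqrt m\rceil+99$ states, whereas networks without feedback need at
least $\sqrt{2m}-3$.

Section~\ref{sec:bird} outlines the construction.
Sections~\ref{sec:response}--\ref{sec:training} prove the main theorem, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:extensions}
treats frozen input and output layers and high-dimensional batches.

\section{Related work and computational complexity}
\label{sec:related}

\subsection{Training guarantees for equilibrium networks}
Gradient descent converges linearly on over-parameterized implicit networks
under suitable conditions on the initialization and the data
\cite{gao2022,gaogao2022,ling2023,truong2025}. These results use a width at
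least linear in the batch size. They count iterations in real arithmetic, with
rates that depend on the least eigenvalue of a Gram matrix. Their subject is a
standard optimizer. Ours, like that of~\cite{borisevich2026}, is the bit
complexity of the training problem, so we may design the algorithm but must
account for every instance and every digit.

\subsection{Interpolation with few states}
Two hidden layers suffice to fit $m$ distinct samples with $O(\sqrt m)$ units.
Huang~\cite{huang2003} uses about $2\sqrt{3m}$ sigmoid units. Yun, Sra, and
Jadbabaie~\cite{yun2019} use about $2\sqrt m$ hard-tanh or $4\sqrt m$ ReLU
units. For generic inputs and analytic nonpolynomial activations,
Madden~\cite{madden2024deep} proves that $2\sqrt{2m}+O(1)$ units suffice, and
that about $\sqrt{2m}$ are necessary for layered networks in fixed input
dimension. Grohs and Tr\"odler~\cite{grohs2026} show that the realization map of
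a feedforward $\tanh$ network has a differential of full rank at almost every
parameter, which is a local statement. Labels with a bounded number of bits can
be stored in far fewer than $m$ parameters~\cite{vardi2022}. Our lower bound
accordingly concerns reserves that work for all $b$.

\subsection{Low-rank updates of a frozen matrix}
A channel reserve is a low-rank adapter~\cite{hu2022} placed inside the
equilibrium equation. Zeng and Lee~\cite{zeng2024} give rank conditions under
which an adapted network represents a target network. Jang, Lee, and
Ryu~\cite{jang2024} show that rank of order $\sqrt m$ removes spurious local
minima for the linearized model. Chen et al.~\cite{chen2026} interpolate $m$
scalar labels with rank-one weight matrices at width $m$.
Steele~\cite{steele2026} bounds adapter capacity by counting degrees of
freedom. To our knowledge, no earlier algorithm attains that count up to $O(n)$
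for a nonlinear equilibrium network, an arbitrary frozen matrix, and arbitrary
inputs.

\subsection{Contribution and remaining boundary}
The channel model, the objective, and the view of training as lifting an output
path come from~\cite{borisevich2026}. Madden and
Thrampoulidis~\cite{madden2024two} pass from a full-rank Jacobian to arbitrary
labels by cancelling the base output and rescaling the readout. We follow that
plan. Their cancellation duplicates a layer, which loses a constant factor. Ours
uses a bounded number of states to test a quadratic identity. The test is
modeled on the tensor consistency test of Arora et al.~\cite{arora1998}, and is
evaluated at powers of primes as in sparse interpolation~\cite{benor1988}. We
also use the exponential tail of $\tanh$~\cite{sussmann1992}, the extraction of
squares by finite differences~\cite{pinkus1999}, and a one-sided estimate of the
kind used for monotone DEQs~\cite{winston2020}. The new ingredients are an
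identity whose linearization detects every recurrent weight between the states
that store the labels, and a choice of scales that gives low rank, independence
of the frozen matrix, and uniqueness at once.

Our theorem does not contain every case of~\cite[Theorem~7.9]{borisevich2026}.
On its promise class, that result allows other activations and any set of
trainable parameters, bounds parameter travel, and may use fewer channels when
$b+\ell$ is small. Our weights have polynomial length but exponential
magnitude. The construction suppresses the frozen matrix and does not preserve
earlier predictions away from the batch. We make no claim about generalization
or floating-point execution, and the proofs have not been machine-checked.

\section{The DEQ architecture and training problem}
For an input $u\in\R^d$, the state and prediction are given by
\begin{equation}\label{eq:deq}
 x=\tanh\bigl((W+\Delta)x+Uu+c\bigr)\in\R^n,\qquad
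 \widehat y=w^Tx+c_o,\qquad
 \Delta=\sum_{j=1}^Ra_jb_jp_jq_j^T.
\end{equation}
The frozen matrix $W$ is the base recurrent weight of~\cite{borisevich2026}; we
assume no factorization of it. The $R$ summands of $\Delta$ are the channels,
and we call $Uu+c$ the \emph{drive}. Until Section~\ref{sec:extensions}, the
trainable parameters are the channels and $U,c,w,c_o$, as in
\cite[Section~7.2]{borisevich2026}. Rational Gaussian elimination has polynomial
bit cost~\cite[Section~3.3]{schrijver1986}, and writes a rational matrix of rank
$R$ as $R$ channels. It therefore suffices to bound $\rank\Delta$.

An \emph{instance} consists of $W\in\Q^{n\times n}$, distinct inputs
$u_1,\dots,u_m\in\Q^d$, and labels $y^*\in\Q^m$. Its binary length, with all
entries listed, is $L$. Given $b$, the task is to find rational parameters whose
vector $F$ of batch predictions satisfies
\begin{equation}\label{eq:objective}
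 \norm{F-y^*}_2\le2^{-b}.
\end{equation}
An unmarked norm is the maximum norm or its induced operator norm. We write
$\sym W=(W+W^T)/2$.

\begin{definition}[Inference certificate]\label{def:cert}
Let $\mu\ge0$. A network \eqref{eq:deq} is \emph{$\mu$-certified} if the
following hold for every $u\in\R^d$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Fixed-point iteration from $x^0=-\one$ converges to an equilibrium $x^*$
with nonsingular state Jacobian, and $\norm{x^t-x^*}\le2^{-t}$ for $t\ge1$.
\item If $\sym W\preceq\mu\,\Id$, there is no other equilibrium.
\end{enumerate}
Predictions of such a network are read at $x^*$.
\end{definition}

Part~(i) selects an equilibrium with no condition on $W$. In part~(ii), $\mu=1$
covers Euclidean contractions and monotone DEQs. A polynomial $\mu$ covers all
matrices with polynomially bounded entries, including multistable ones.

A rational certified network can be evaluated to any requested number of bits in
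polynomial time. Indeed, polynomially many iterations suffice, each amplifies
rounding errors by at most $\norm{W+\Delta}$, and $\tanh$ can be evaluated at
rational arguments in polynomial time.

In Sections~\ref{sec:bird}--\ref{sec:training} we assume $n\ge100$ and
$1\le m\le(n-99)^2$, and put
\begin{equation}\label{eq:kr}
 k=n-99,\qquad r=k-\bigl\lfloor\sqrt{k^2-m}\bigr\rfloor.
\end{equation}
Then $1\le r\le k$, $m\le k^2-(k-r)^2$, and $R_*(n,m)=r+99$.

\section{A bird's-eye view of the construction}
\label{sec:bird}
We divide the states into one \emph{sensor}, $k+2$ \emph{core} states, and $96$
\emph{probes}. The sensor reduces the input to a scalar $s$. The weights between
core states store the labels. The probes read the core and feed the output.

\paragraph{Saturate the states.}
A large negative bias holds all states except the sensor within $O(\varrho)$ of
$-1$. After division by $\varrho$, the activation is almost an exponential and
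the frozen matrix has an effect of order $\varrho$. Before any labels are
stored, core state $j$ is close to $e^{\lambda_js}$.

\paragraph{Make the unperturbed output vanish.}
The rates $\lambda_j$ are proportional to sums of two powers of two. Apart from
two auxiliary states, every core state is then a product of two others. The
probes evaluate twelve weighted sums of these product relations. The sums vanish
until the core weights are perturbed, so a large readout can amplify the
perturbation alone.

\paragraph{Keep the weights distinguishable.}
A weight from $j'$ to $j$ produces the rate $\lambda_j+\lambda_{j'}$, up to a
triangular change of variables. At most twelve ordered pairs share a rate, and
the twelve tests separate them. This recovers all $k^2$ weights, although the
rate is symmetric in $j$ and $j'$.

\paragraph{Perturb around negative feedback.}
We give $r$ core states strong negative self-loops. Any small perturbation of
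their rows and columns extends to a matrix of rank $r$. The self-loops also keep
the symmetric part of that matrix bounded above, which excludes unsaturated
equilibria. Their known effect on the tests is subtracted.

\paragraph{Solve a linear system.}
The first-order response is a sum of exponentials in $s$, linear in the
perturbation. Near $s=0$, interpolation by such sums reduces to a rational
generalized Vandermonde system. It is invertible for all distinct inputs.

\section{A rational response basis}
\label{sec:response}

\subsection{Rates and product relations}
Order the integer pairs $(\alpha,\beta)$, $0\le\alpha\le\beta$, by the value
$2^\alpha+2^\beta$. These values are distinct, and the order compares $\beta$
first and then $\alpha$. Let $J$ be the first $k$ pairs, let $I\subseteq J$ be
the first $r$, and let $N$ be the largest $\beta$ occurring in $J$. The core is
indexed by $\cC=J\cup\{\bot,\top\}$. Define indices
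\[
 [0]=\bot,\qquad [\alpha]=(\alpha-1,\alpha-1)\in J\quad(1\le\alpha\le N),
 \qquad [N+1]=\top,
\]
and rates
\[
 \lambda_{(\alpha,\beta)}=(2^\alpha+2^\beta)\,2^{-N-6},\qquad
 \lambda_{[\alpha]}=2^{\alpha-N-6}.
\]
The two formulas agree where both apply, and $0<\lambda_j\le1/32$. The functions
$g_j(s)=e^{\lambda_js}$ satisfy
\begin{equation}\label{eq:relations}
 g_{(\alpha,\beta)}=g_{[\alpha]}g_{[\beta]},\qquad
 g_{[\alpha]}^2=g_{[\alpha+1]}\quad(0\le\alpha\le N).
\end{equation}
Vectors and matrices indexed by $J$ are extended by zeros when needed.

Let $\pi_0<\dots<\pi_N$ be the first $N+1$ primes. For $0\le\nu\le11$,
$j=(\alpha,\beta)\in J$, and $v\in\C^J$, put
\[
 \kappa_{\nu j}=(2-\one_{\alpha=\beta})(\pi_\alpha\pi_\beta)^\nu,\qquad
 (\Gamma v)_j=v_j-v_{[\alpha]}-v_{[\beta]}.
\]
Both $[\alpha]$ and $[\beta]$ have smaller rates than $j$. Hence $\Gamma$ is unit
triangular, and in particular invertible. For $v\in\C^J$ and
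$E\in\C^{J\times J}$, define the \emph{responses}
\begin{equation}\label{eq:response}
 \cR_s(v)=\sum_{\nu=0}^{11}e^{\nu s/16}\sum_{j\in J}
           \kappa_{\nu j}\,g_j(s)\,(\Gamma v)_j,\qquad
 f_E(s)=\cR_s\bigl(Eg(s)\bigr).
\end{equation}
Section~\ref{sec:network} builds a network whose prediction is close to
$f_E(s)$.

\begin{lemma}[Bounded multiplicity]\label{lem:twelve}
For every $\omega$, at most twelve ordered pairs $(j,j')\in J^2$ satisfy
$\lambda_j+\lambda_{j'}=\omega$. Their first components are distinct.
\end{lemma}
\begin{proof}
The rates on $J$ are distinct, so $j$ determines $j'$. A solution writes
$2^{N+6}\omega$ as the sum of a multiset of four powers of two, and $j$
specifies a two-element submultiset. Repeatedly merging equal terms gives the
binary expansion. Thus the expansion has $t\le4$ terms, and the multiset arises
from it by $4-t$ splits of a term into halves.

If $t=4$, there is one multiset, with six two-element submultisets. If $t<4$,
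there are at most three multisets. For $t=3$, choose the term to split. For
$t=2$, either split both terms, or split one of them into three parts,
necessarily in the ratio $2:1:1$. For $t=1$, the possible ratios are $1:1:1:1$
and $4:2:1:1$. Each of these multisets has a repeated term, and hence at most
four two-element submultisets.
\end{proof}

\begin{proposition}[Injective response]\label{prop:injective}
If $f_E$ vanishes identically, then $E=0$.
\end{proposition}
\begin{proof}
Expanding \eqref{eq:response} gives
\begin{equation}\label{eq:expsum}
 f_E(s)=\sum_{\nu=0}^{11}\sum_{j,j'\in J}\kappa_{\nu j}\,(\Gamma E)_{jj'}
        \,e^{(\nu/16+\lambda_j+\lambda_{j'})s}.
\end{equation}
Since $0<\lambda_j+\lambda_{j'}\le1/16$, different values of $\nu$ give
different rates. Exponentials with distinct rates are linearly independent.
For each $\omega$ we therefore have
\[
 \sum_{\lambda_j+\lambda_{j'}=\omega}\kappa_{\nu j}\,(\Gamma E)_{jj'}=0
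 \qquad(0\le\nu\le11).
\]
By Lemma~\ref{lem:twelve}, there are at most twelve unknowns, and their indices
$j=(\alpha,\beta)$ are distinct. Up to nonzero column factors, this is a
Vandermonde system with the distinct nodes $\pi_\alpha\pi_\beta$. Thus
$\Gamma E=0$, and so $E=0$.
\end{proof}

\subsection{Interpolation at arbitrary inputs}
Let $\cE$ be the space of $J\times J$ matrices that vanish on
$(J\setminus I)\times(J\setminus I)$. Its dimension is $k^2-(k-r)^2\ge m$.

\begin{lemma}[Approximate dual basis]\label{lem:dual}
Given the inputs and a rational $\eta\in(0,1)$, one can compute in polynomial
time a rational affine function $\sigma$, a rational $\delta\in(0,\eta]$, and
rational matrices $E_1,\dots,E_m\in\cE$ with the following property. For
$s_i=\tanh(\delta\sigma(u_i))$ and $E(\theta)=\sum_i\theta_iE_i$,
\[
 0<s_i\le\delta,\qquad
 \bigl|f_{E(\theta)}(s_i)-\theta_i\bigr|\le\eta\norm\theta
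 \qquad(1\le i\le m,\ \theta\in\C^m).
\]
\end{lemma}
\begin{proof}
The vector $(1,t,\dots,t^{d-1})$ is orthogonal to a given nonzero difference
$u_i-u_{i'}$ for at most $d-1$ values of $t$. Some integer $0\le t\le dm^2$
therefore gives a linear function that separates all inputs. Shift and scale it
to obtain $\sigma$ with distinct values $\sigma_i=\sigma(u_i)\in(0,1]$.

By \eqref{eq:expsum}, $f_E$ is a combination of at most $M=12k^2$ exponentials
with distinct rational rates in $(0,1)$. If its first $M$ Taylor coefficients at
zero vanish, a Vandermonde argument shows that $f_E=0$. By
Proposition~\ref{prop:injective}, the linear map from $E\in\cE$ to these $M$
coefficients is injective. Its matrix is rational and has polynomial length.
Reduction to echelon form gives rational matrices $E_1',\dots,E_m'\in\cE$ and
orders $0\le o_1<\dots<o_m<M$ such that the Taylor series of $f_{E_l'}$ begins
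with $s^{o_l}$. Let $K$ be three times the largest sum of absolute coefficients
in the expansions \eqref{eq:expsum} of these functions. Taylor's theorem gives
\[
 \bigl|f_{E_l'}(s)-s^{o_l}\bigr|\le Ks^{o_l+1}\qquad(0\le s\le1).
\]

The rational matrix $G=(\sigma_i^{o_l})_{i,l}$ is invertible. Indeed, by
Descartes' rule, a nonzero polynomial with at most $m$ terms has fewer than $m$
positive roots. For $0<\delta\le1$, both $s_i/\delta$ and $\sigma_i$ lie in
$(0,1]$, and they differ by at most $\delta^2/3$. Hence the matrix
$\widehat G=(\delta^{-o_l}f_{E_l'}(s_i))_{i,l}$ differs from $G$ by at most
$(K+M)\delta$ in each entry. Set
\[
 \delta=\frac{\eta}{1+m(K+M)\norm{G^{-1}}},\qquad
 E_i=\sum_{l=1}^m(G^{-1})_{li}\,\delta^{-o_l}E_l'.
\]
Then $(f_{E(\theta)}(s_i))_i=\widehat GG^{-1}\theta$ and
$\|\widehat GG^{-1}-\Id\|\le\eta$. The computation consists of two eliminations
and the evaluation of sums and powers of polynomial length. It does not use
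$\widehat G$.
\end{proof}

\section{The programmed network and certified inference}
\label{sec:network}
Fix an integer $\mu\ge0$. Let $H$ be a power of two that bounds $n$, $2^\mu$,
$\norm W$, and all $\kappa_{\nu j}$. Throughout this section $E\in\cE$ satisfies
$\norm E\le H$. We allow $E$ to be complex so that Cauchy estimates can be used
later. For a small power of two $\eps$, put
\[
 \varrho=\eps^6,\qquad h=\eps^7.
\]
The notation $O(\eps^i)$ means a quantity of norm at most $H^C\eps^i$, and every
statement is asserted for $\eps\le H^{-C}$. Here $C$ is an absolute constant,
which is increased a bounded number of times in the course of the proofs. In
particular, sums over states and changes of norm are absorbed in this notation.

\subsection{Weights and channel count}
\paragraph{The scaled activation.}
Choose a rational $t_0$ with $|t_0-\ln\varrho|\le\varrho$, and let
\[
 \phi(y)=\frac1{2\varrho}\Bigl(1+\tanh\frac{t_0+y}2\Bigr)
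        =\frac{e^{t_0+y}}{\varrho\,(1+e^{t_0+y})}.
\]
On the complex disc $|y|\le3$ we have $\phi(y)=e^y+O(\eps^6)$. Cauchy's estimate
and $e^2<8$ give
\begin{equation}\label{eq:phi}
 \phi^{(i)}(y)=e^y+O(\eps^6),\qquad|\phi^{(i)}(y)|\le8
 \qquad(|y|\le2,\ 0\le i\le3).
\end{equation}
For every real $y$,
\begin{equation}\label{eq:phireal}
 0<\phi(y)<1/\varrho,\qquad\ln\phi(y)\le y+\varrho.
\end{equation}

\paragraph{The core update.}
Write $E$ in blocks according to $J=I\cup(J\setminus I)$, so that $E_{22}=0$.
Let $\Pi$ be the coordinate projection onto $I$, and define
\begin{equation}\label{eq:D}
 D=\begin{pmatrix}
 -\eps^3\Id+\eps^5E_{11}&\eps^5E_{12}\\[2pt]
 \eps^5E_{21}&\eps^7E_{21}(\eps^2E_{11}-\Id)^{-1}E_{12}
 \end{pmatrix}
 =-\eps^3\Pi+\eps^5E+O(\eps^7).
\end{equation}
The upper left block is invertible and its Schur complement is zero. Thus
$\rank D=r$.

\paragraph{The tests.}
For $z\in\C^{\cC}$ and $0\le\alpha\le N$, put
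$\widehat z_\alpha=z_{[\alpha]}+\eps^3\one_{[\alpha]\in I}\,z_{[\alpha+1]}$.
For $0\le\nu\le11$, define
\begin{equation}\label{eq:test}
 T_\nu(z)=\sum_{j=(\alpha,\beta)\in J}\kappa_{\nu j}
 \Bigl(z_j+\eps^3\one_{j\in I}\,z_{[\alpha+1]}z_{[\beta+1]}
       -\widehat z_\alpha\widehat z_\beta\Bigr).
\end{equation}
The terms with a factor $\eps^3$ will cancel the self-loops in \eqref{eq:D}.

\begin{lemma}[Six squares]\label{lem:squares}
One can write
$T_\nu=\Lambda_{\nu0}+\sum_{i=1}^6\tau_{\nu i}\Lambda_{\nu i}^2$, with explicit
rational numbers $|\tau_{\nu i}|\le1$ and rational linear forms
$\Lambda_{\nu i}$ whose coefficients are $O(1)$.
\end{lemma}
\begin{proof}
Let $S$ be an initial segment of the order on pairs, ending at
$(\alpha_0,\beta_0)$. Then
\[
 \sum_{(\alpha,\beta)\in S}(2-\one_{\alpha=\beta})v_\alpha v_\beta
 =\Bigl(\sum_{\alpha<\beta_0}v_\alpha\Bigr)^2
  +v_{\beta_0}\sum_{\alpha\le\alpha_0}(2-\one_{\alpha=\beta_0})v_\alpha.
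\]
Since $XY=\frac14(X+Y)^2-\frac14(X-Y)^2$, this is a combination of three
squares. Apply the identity with $S=I$,
$v_\alpha=\pi_\alpha^\nu z_{[\alpha+1]}$, and with $S=J$,
$v_\alpha=\pi_\alpha^\nu\widehat z_\alpha$.
\end{proof}

\paragraph{The network.}
Label the probes by $\nu|i$, where $0\le\nu\le11$ and $0\le i\le7$. Let $\cX$ be
the set of core and probe indices, so that $|\cX|=k+98=n-1$. Extend the rates to
$\lambda\in\Q^{\cX}$ by $\lambda_{\nu|i}=\nu/16$; then $\norm\lambda\le11/16$.
Put $\Lambda_{\nu7}=h\Lambda_{\nu0}-2\sum_{i=1}^6\tau_{\nu i}\Lambda_{\nu i}$,
and define an $\cX\times\cX$ matrix $B$ by
\begin{equation}\label{eq:B}
\begin{gathered}
 (Bz)_{\cC}=4\varrho\,W_{\cC\cX}\,z+Dz_{\cC},\qquad (Bz)_{\nu|0}=0,\\
 (Bz)_{\nu|i}=h\Lambda_{\nu i}(z_{\cC})\quad(1\le i\le6),\qquad
 (Bz)_{\nu|7}=h^2\Lambda_{\nu7}(z_{\cC}).
\end{gathered}
\end{equation}
Note that $B=O(\eps^3)$. List the sensor first, take $\sigma$ and $\delta$ from
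Lemma~\ref{lem:dual}, and choose $\Delta,U,c$ so that
\begin{equation}\label{eq:weights}
 W+\Delta=\begin{pmatrix}0&0\\ \lambda/2&B/(4\varrho)\end{pmatrix},\qquad
 Uu+c=\begin{pmatrix}\delta\sigma(u)\\ t_0\one/2+B\one/(4\varrho)\end{pmatrix}.
\end{equation}
In the coordinates $x=(s,\,2\varrho z-\one)$, the layer map of \eqref{eq:deq} is
exactly
\begin{equation}\label{eq:scaled}
 (s,z)\longmapsto\bigl(\tanh(\delta\sigma(u)),\ \phi(s\lambda+Bz)\bigr).
\end{equation}
The readout is
\begin{equation}\label{eq:readout}
 \widehat y=\eps^{-5}\sum_{\nu=0}^{11}\Psi_\nu,\qquad
 \Psi_\nu=\frac{z_{\nu|7}-z_{\nu|0}}{h^3}
   +\sum_{i=1}^6\frac{2\tau_{\nu i}\,(z_{\nu|i}-z_{\nu|0})}{h^2}.
\end{equation}
It is a rational affine function of $x$ and does not depend on $E$.

\begin{lemma}[Channel count]\label{lem:rank}
The update in \eqref{eq:weights} has rank at most $r+98\le R_*(n,m)$.
\end{lemma}
\begin{proof}
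By \eqref{eq:B}, the $\cC\times\cX$ block of $\Delta$ is $D/(4\varrho)$ extended
by zeros, and has rank $r$. All other entries lie in the sensor column or in
the $97$ sensor and probe rows.
\end{proof}

\subsection{Convergence and global uniqueness}
\begin{lemma}[The saturated equilibrium]\label{lem:fixed}
Let $a\in\C^{\cX}$ satisfy $\norm a\le1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The map $z\mapsto\phi(a+Bz)$ sends the polydisc $\norm z\le8$ into itself,
and its derivative there has norm at most $1/2$. Its fixed point is
$16$-Lipschitz in $a$.
\item If $a$ and $E$ are real and $\sym W\preceq\mu\,\Id$, the map has no other
fixed point in $\R^{\cX}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\norm B\le1/16$, we have $\norm{a+Bz}\le3/2$ on the polydisc. The
first two claims follow from \eqref{eq:phi}. The fixed points for $a$ and $a'$
satisfy $\norm{z-z'}\le8\norm{a-a'}+\frac12\norm{z-z'}$, which gives the third.

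(ii) We first bound the symmetric part of $D$. Since
$E=\Pi E+(\Id-\Pi)E\Pi$, every real $v$ satisfies
\begin{align*}
 v^TDv&\le-\eps^3\norm{\Pi v}_2^2
   +2\eps^5\norm E_2\norm{\Pi v}_2\norm v_2+O(\eps^7)\norm v_2^2\\
 &\le\bigl(\eps^7\norm E_2^2+O(\eps^7)\bigr)\norm v_2^2
 \le\varrho\norm v_2^2.
\end{align*}
The principal submatrix $W_{\cC\cC}$ inherits the bound on $\sym W$. Hence
$\sym B_{\cC\cC}\preceq\varrho(4\mu+1)\Id$.

Let $z$ be any real fixed point. By \eqref{eq:phireal}, all its coordinates lie
in $(0,1/\varrho)$. The probe coordinates of $Bz$ are therefore
$O(h/\varrho)=O(\eps)$, and \eqref{eq:phi} bounds each probe state by $8$. The
probes thus contribute $O(\eps^6)$ to $(Bz)_{\cC}$. Using \eqref{eq:phireal}
again,
\[
 \ln z_j\le2+(B_{\cC\cC}z_{\cC})_j\qquad(j\in\cC).
\]
Multiply by $z_j$ and sum. With $Z=\sum_{j\in\cC}z_j$, convexity of $t\ln t$ and
the inequality $\varrho z_j<1$ give
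\[
 Z\ln(Z/n)\le\sum_{j\in\cC}z_j\ln z_j
 \le2Z+\varrho(4\mu+1)\norm{z_{\cC}}_2^2\le(4\mu+3)Z.
\]
Therefore $Z\le ne^{4\mu+3}$, which is $O(1)$ because $2^\mu\le H$. It follows
that $Bz=O(\eps^3)$, so $\norm{a+Bz}\le2$ and $\norm z\le8$. Thus $z$ is the
fixed point from~(i).
\end{proof}

\begin{proposition}[Inference certificate]\label{prop:inference}
For real $E$, the network \eqref{eq:weights} is $\mu$-certified. It remains so
if a real vector $\zeta$ with $\norm\zeta\le1/8$ is added to the drive, and
$x^*$ then moves by at most $\norm\zeta$.
\end{proposition}
\begin{proof}
The perturbation replaces $s\lambda$ in \eqref{eq:scaled} by
$a=s\lambda+2\zeta_{\cX}$, and $\norm a\le1$ whenever $|s|\le1$. The starting
point $x^0=-\one$ is $(s,z)=(-1,0)$. After one step, the sensor has its final
value and $z$ lies in the polydisc. Lemma~\ref{lem:fixed}(i) gives
\[
 \norm{x^t-x^*}\le2\varrho\cdot16\cdot2^{1-t}\le2^{-t}\qquad(t\ge1).
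\]
The state Jacobian is block triangular, with diagonal blocks $1$ and the
identity minus a matrix of norm at most $1/2$. It is therefore nonsingular. All
equilibria share the same sensor value, so Lemma~\ref{lem:fixed}(ii) gives
uniqueness. Finally, $\zeta$ moves the sensor by at most $\norm\zeta$ and $a$ by
at most $3\norm\zeta$. The other states move by at most
$96\varrho\norm\zeta\le\norm\zeta$.
\end{proof}

\subsection{The prediction}
The next statement allows an additional input $v$ to the core. It is zero except
in Section~\ref{sec:generic}.

\begin{proposition}[Output expansion]\label{prop:output}
Let $s\in[-1,1]$ and $v\in\C^J$ with $\norm v\le H$. At the fixed point of
Lemma~\ref{lem:fixed}(i) with $a=s\lambda+\eps^5v$, the readout
\eqref{eq:readout} satisfies
\[
 \widehat y=f_E(s)+\cR_s(v)+O(\eps).
\]
\end{proposition}
\begin{proof}
\emph{Core states.} Write $g_j=g_j(s)$. By \eqref{eq:phi}, \eqref{eq:D}, and
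\eqref{eq:B},
\[
 z_j=g_j\exp\bigl(-\eps^3\one_{j\in I}\,z_j+\eps^5(Ez+v)_j\bigr)+O(\eps^6)
 \qquad(j\in\cC).
\]
The frozen matrix enters only the error term. In particular
$z_j=g_j+O(\eps^3)$. Substitute this back and put $\xi=Eg+v$, so that
$\xi_\bot=\xi_\top=0$. We obtain
\[
 z_j=g_j-\eps^3\one_{j\in I}\,g_j^2+\eps^5g_j\xi_j+O(\eps^6).
\]

\emph{Tests.} By \eqref{eq:relations},
$z_{[\alpha+1]}=g_{[\alpha]}^2+O(\eps^3)$. For $j=(\alpha,\beta)\in J$, this
also gives $z_{[\alpha+1]}z_{[\beta+1]}=g_j^2+O(\eps^3)$. The self-loop terms
therefore cancel:
\begin{align*}
 \widehat z_\alpha&=g_{[\alpha]}\bigl(1+\eps^5\xi_{[\alpha]}\bigr)+O(\eps^6),\\
 z_j+\eps^3\one_{j\in I}\,z_{[\alpha+1]}z_{[\beta+1]}
   &=g_j\bigl(1+\eps^5\xi_j\bigr)+O(\eps^6).
\end{align*}
Insert these in \eqref{eq:test}. Since $g_j=g_{[\alpha]}g_{[\beta]}$, the terms
of order zero cancel as well, and
\begin{equation}\label{eq:testvalue}
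 T_\nu(z_{\cC})=\eps^5\sum_{j\in J}\kappa_{\nu j}\,g_j\,(\Gamma\xi)_j+O(\eps^6).
\end{equation}

\emph{Probes.} Put $y=\nu s/16$, and evaluate all linear forms at $z_{\cC}$.
Taylor's formula and \eqref{eq:phi} give
\begin{align*}
 h^{-3}(z_{\nu|7}-z_{\nu|0})&=h^{-1}\phi'(y)\Lambda_{\nu7}+O(h),\\
 2h^{-2}(z_{\nu|i}-z_{\nu|0})&=2h^{-1}\phi'(y)\Lambda_{\nu i}
        +\phi''(y)\Lambda_{\nu i}^2+O(h)\qquad(1\le i\le6).
\end{align*}
By the definition of $\Lambda_{\nu7}$, the terms of order $h^{-1}$ cancel
exactly in $\Psi_\nu$. Thus
\[
 \Psi_\nu=\phi'(y)\Lambda_{\nu0}
   +\phi''(y)\sum_{i=1}^6\tau_{\nu i}\Lambda_{\nu i}^2+O(h)
   =e^{\nu s/16}\,T_\nu(z_{\cC})+O(\eps^6).
\]
Sum over $\nu$, use \eqref{eq:testvalue}, and divide by $\eps^5$. The result is
$\cR_s(\xi)+O(\eps)$.
\end{proof}

\section{Training theorems}
\label{sec:training}
\begin{theorem}[A certified training region]\label{thm:chart}
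Let $n\ge100$ and $m\le(n-99)^2$. Given $W$, the distinct inputs, and integers
$p,Y\ge1$ and $\mu\ge0$, one can construct a family of networks \eqref{eq:deq}
indexed by $\Theta=\{\theta\in\R^m:\norm\theta\le Y+1\}$ with the following
properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every member has $\rank\Delta\le R_*(n,m)$ and is $\mu$-certified. Only
$\Delta$ and $c$ depend on $\theta$.
\item The batch prediction $F(\theta)$ is analytic, and on $\Theta$
\[
 \norm{F(\theta)-\theta}\le2^{-p},\qquad
 \norm{F'(\theta)-\Id}\le2^{-p},\qquad
 \norm{F''(\theta)}\le2^{2-p}.
\]
\item For rational $\theta$, the weights are rational. They are computable
deterministically in time polynomial in $L+p+\mu+\log Y$ and the length of
$\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dual} with $\eta=2^{-p-1}/(Y+2)$. Let $H$ be the least
power of two that meets the requirements of Section~\ref{sec:network} and is at
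least $(Y+2)\sum_i\norm{E_i}$. Put $\eps=2^{-p-1}H^{-C}$, where the integer $C$
is large enough for all statements of that section. The member with index
$\theta$ is the network \eqref{eq:weights}, \eqref{eq:readout} with
$E=E(\theta)$. Part~(i) follows from Lemma~\ref{lem:rank} and
Proposition~\ref{prop:inference}.

For complex $\theta$ with $\norm\theta<Y+2$, we have $\norm{E(\theta)}\le H$,
and $B$ is holomorphic in $\theta$. The fixed point of Lemma~\ref{lem:fixed}(i)
is a uniform limit of holomorphic iterates. Hence $F$ extends holomorphically to
this polydisc. There Proposition~\ref{prop:output} and Lemma~\ref{lem:dual} give
\[
 \norm{F(\theta)-\theta}\le H^C\eps+\eta(Y+2)=2^{-p}.
\]
Fix $\theta\in\Theta$ and unit vectors $v,v'$. Apply Cauchy's estimate to
$F-\Id$ along $\theta+tv$ with $|t|<1$, and along $\theta+tv+t'v'$ with
$|t|,|t'|<1/2$. This gives the two derivative bounds in~(ii).

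By Lemma~\ref{lem:dual}, the matrices $E_i$ have polynomial length. So
$\log H$ and $\log(1/\eps)$ are polynomially bounded. The number $t_0$ requires
polynomially many digits of $\ln2$. All weights are then given by the rational
formulas \eqref{eq:D}--\eqref{eq:readout}, which involve one matrix inversion.
This proves~(iii).
\end{proof}

If $\sqrt m\,2^{-p}<1/2$, all singular values of $F'(\theta)$ exceed $1/2$ on
$\Theta$. The loaded invariant of~\cite[Definition~7.1]{borisevich2026} then
holds with threshold $1/2$ for every displacement, so no further repair is
needed. The lift of an output path can even be taken exactly.

\begin{corollary}[Exact continuation]\label{cor:lift}
For every $y\in\R^m$ with $\norm y\le Y$, there is exactly one
$\theta(y)\in\Theta$ with $F(\theta(y))=y$. It depends analytically on $y$ and
satisfies $\norm{\theta(y)-y}\le2^{-p}$. In particular, every straight output
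path in this cube lifts to an analytic path of $\mu$-certified networks with at
most $R_*(n,m)$ channels.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:chart}(ii), the map $\theta\mapsto y+\theta-F(\theta)$ is a
$1/2$-contraction of $\Theta$, with image within $2^{-p}$ of $y$. Its fixed
point is $\theta(y)$. Analyticity follows from the inverse function theorem.
\end{proof}

\begin{theorem}[Promise-free training]\label{thm:main}
There is a deterministic algorithm with the following property. Its input is
any instance with $n\ge100$ and $m\le(n-99)^2$, together with integers
$b,\mu\ge0$. In a number of bit operations polynomial in $L+b+\mu$, it returns
rational $U,c,w,c_o$ and at most
\[
 R_*(n,m)=n-\Bigl\lfloor\sqrt{(n-99)^2-m}\Bigr\rfloor\le100+\frac m{n-99}
\]
rational channels. The resulting network is $\mu$-certified and satisfies
$\norm{F-y^*}_2\le2^{-b}$.

In particular, with $\mu=0$ the cost is polynomial in $L+b$ for every $W$, and
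fixed-point iteration evaluates the trained network at every input. If
$\sym W\preceq\mu\,\Id$, the trained network has exactly one equilibrium at every
input.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:chart} with $Y=1+\lceil\norm{y^*}\rceil$ and
$p=b+1+\lceil\log_2m\rceil$. Return the member with $\theta=y^*$, after factoring
$\Delta$ into channels. Its Euclidean residual is at most
$\sqrt m\,2^{-p}\le2^{-b}$. The displayed inequality follows from \eqref{eq:kr}
and $k-\sqrt{k^2-m}\le m/k$.
\end{proof}

\section{A dimension obstruction to smaller reserves}
\label{sec:lower}
Parameter counting is a classical source of interpolation lower bounds; see
\cite{sontag1997,madden2024deep}. We give a version that covers arbitrarily
accurate interpolation, unbounded weights, and any choice among isolated
equilibria. The last class includes all equilibria with nonsingular state
Jacobian.

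We use Wilkie's theorem that the real exponential field is
o-minimal~\cite{wilkie1996}, and the following facts about its definable
sets~\cite[Chapters~3 and~4]{dries1998}. A discrete definable set is finite.
Definable maps do not increase dimension, and those with finite fibers preserve
it. A definable set and its closure have the same dimension. A definable subset
of $\R^m$ of dimension less than $m$ has measure zero.

\begin{proposition}[Dimension bound]\label{prop:lower}
Fix $W$, an integer $0\le R\le n$, and inputs whose affine hull has dimension
$d'$. Let $\mathcal Y\subset\R^m$ be the set of prediction vectors obtained from
real parameters with $\rank\Delta\le R$, using any isolated equilibrium for each
input. If
\[
 m>R(2n-R)+(d'+2)n+1,
\]
then the closure of $\mathcal Y$ has measure zero. Hence there are rational
labels in $[-1,1]^m$ for which \eqref{eq:objective} is unattainable for all
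sufficiently large $b$.
\end{proposition}
\begin{proof}
The matrices of rank at most $R$ form an algebraic set of dimension $R(2n-R)$.
The tuple of drives $(Uu_i+c)_i$ ranges over a linear space of dimension
$(d'+1)n$, and the readout has $n+1$ parameters. For fixed values of these data,
the isolated equilibria at each input form a discrete definable set, so there
are finitely many. The set of all data together with a choice of isolated
equilibria is therefore definable, of dimension at most $R(2n-R)+(d'+2)n+1$. The
same bound holds for its image $\mathcal Y$ and for the closure of $\mathcal Y$.
The complement of that closure is open and dense, and so contains a rational
point of $[-1,1]^m$. This point has positive distance from $\mathcal Y$.
\end{proof}

\begin{corollary}[Near-minimal reserve]\label{cor:sharp}
Fix a rational $W$ with $n\ge100$. Let $R_{\min}$ be the least number of channels
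with which every instance of $m$ samples can be fitted to every accuracy, at
isolated equilibria. No such number exists if $m>(n+2)^2$. If $m\le(n-99)^2$,
then
\[
 n-\sqrt{(n+2)^2-m}\le R_{\min}\le R_*(n,m).
\]
If moreover $m\le(1-\gamma^2)(n-99)^2$ with $0<\gamma<1$, then
$R_*(n,m)\le R_{\min}+1+101/\gamma$.
\end{corollary}
\begin{proof}
More than $n$ channels are never needed. For collinear inputs and $R\le n$,
Proposition~\ref{prop:lower} requires
\[
 m\le R(2n-R)+3n+1\le(n+2)^2-(n-R)^2.
\]
This gives the first assertion and the lower bound. The upper bound is
Theorem~\ref{thm:main}. The two bounds differ by at most
\[
 1+\frac{101(2n-97)}{\sqrt{(n+2)^2-m}+\sqrt{(n-99)^2-m}}.
\]
Under the last hypothesis, the denominator is at least $\gamma(2n-97)$.
\end{proof}

Feedback is necessary for this efficiency. Recurrent matrices with an acyclic
connection graph form a finite union of linear spaces of dimension $n(n-1)/2$.
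For them, the proof of Proposition~\ref{prop:lower} requires
$m\le n(n-1)/2+3n+1$ on collinear inputs, and hence $n\ge\sqrt{2m}-3$.

\section{Frozen layers and high-dimensional inputs}
\label{sec:extensions}

\subsection{Training the channels alone}
Theorem~\ref{thm:main} replaces the input layer and the readout. Freezing them
requires hypotheses: a frozen $U$ may identify two inputs, and a frozen readout
bounds the predictions. Under the explicit conditions below, a few more channels
can take over both roles. The device is the classical linearization of an
amplifier by strong negative feedback.

\begin{theorem}[Frozen input layer and readout]\label{thm:frozen}
Let the instance also specify frozen rational $U,c$ such that $c\notin\range U$
and the vectors $Uu_i$ are distinct. Let $\cG$ index $\rho\le d+1$ rows that form
a basis of the row space of $[U\ c]$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
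\item The objective \eqref{eq:objective} can be met by training the readout and
at most $R_*(n-\rho,m)+2\rho$ channels.
\item Suppose that rational $w,c_o$ are frozen too, and that a given set $\cO$ of
$q$ indices, disjoint from $\cG$, satisfies
\[
 |y_i^*-c_o|<\sum_{j\in\cO}|w_j|-\norm w\qquad(1\le i\le m).
\]
Then the objective can be met by at most $R_*(n-\rho-q,m)+2(\rho+q)$ channels
alone.
\end{enumerate}
In each case the first argument $n'$ of $R_*$ must satisfy $n'\ge100$ and
$m\le(n'-99)^2$. The bit cost is polynomial in $L+b+\mu$. The equilibria used on
the batch are nonsingular and can be approximated in polynomial time. They are
unique if $\sym W\preceq\mu\,\Id$.
\end{theorem}
\begin{proof}
Put $\widetilde u=(Uu+c)_{\cG}$. Every coordinate of the frozen drive is a linear
function of $\widetilde u$, so the vectors $\widetilde u_i$ are distinct. Since
$c\notin\range U$, some rational $v$ has $v^TU=0$ and $v^Tc=1$. The constant
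function is therefore also linear in $\widetilde u$.

(a) For an integer $K\ge1+2\max_i\norm{\widetilde u_i}$, use $\rho$ channels to
rewrite the rows $\cG$ of the recurrent matrix so that
\[
 x_{\cG}=\tanh\bigl(-(K-1)x_{\cG}+\widetilde u\bigr).
\]
Each coordinate solves the strictly increasing equation
$\artanh x_j+(K-1)x_j=\widetilde u_j$. Its root is unique, nonsingular, and
computable by bisection, and satisfies $|x_j|\le|\widetilde u_j|/K$. Since
$|\artanh t-t|\le|t|^3$ for $|t|\le1/2$, on the batch we have
\begin{equation}\label{eq:gauge}
 \norm{Kx_{\cG}-\widetilde u}\le(\norm{\widetilde u}/K)^3.
\end{equation}

Apply Theorem~\ref{thm:main}, with precision $b+1$ and inputs $\widetilde u_i$,
to the other $n-\rho$ states and their principal submatrix of $W$. The drive it
prescribes differs from the frozen drive by $A\widetilde u$, for a computable
rational matrix $A$. Use $\rho$ more channels to make the weights from $\cG$ to
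these states equal to $KA$. They then receive the prescribed drive up to the
error $\zeta=A(Kx_{\cG}-\widetilde u)$. Neither $A$ nor the trained readout $w'$
depends on $K$. By \eqref{eq:gauge}, we can choose $K$ of polynomial length so
that $\norm\zeta\le1/8$ and $m\norm{w'}_1\norm\zeta\le2^{-b-1}$ on the batch.
The system is block triangular, so Proposition~\ref{prop:inference} gives all
the claims.

(b) Choose a sensor outside $\cG\cup\cO$, and let $\cX$ be the remaining indices
outside that set. Since $\tanh$ is odd, we may replace any state by its
negative. This conjugates $W$ and $\Delta$ by a diagonal sign matrix, changes
the corresponding signs in $U,c,w$, and preserves all hypotheses. Choosing the
signs greedily, we may assume that $w_j\ge0$ on $\cO$ and that
$\bigl|\sum_{j\in\cX}w_j\bigr|\le\norm w$. Then
\[
 \chi_i=\frac{y_i^*-c_o+\sum_{j\in\cX}w_j}{\sum_{j\in\cO}w_j}\in(-1,1).
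\]
Use $q$ channels to set the columns $\cO$ of the recurrent matrix to zero. Apply
(a) to the states outside $\cO$, with precision $b'$ and rational labels within
$2^{-b'}$ of $\artanh\chi_i$. Use $q$ further channels to rewrite the rows $\cO$
so that each preactivation there is the prediction of this subnetwork. Its
constant term and the cancellation of the frozen drive are supplied through
$Kx_{\cG}$, with an error controlled by \eqref{eq:gauge}.

Consider input $u_i$. The states in $\cX$ are within $16\varrho\le2^{-b'}$ of
$-1$, and the sensor is within $\delta\le2^{-b'}$ of zero. For a sufficiently
large $K$ of polynomial length, the states in $\cG$ are within $2^{-b'}$ of
zero, and those in $\cO$ are within $3\cdot2^{-b'}$ of $\chi_i$. The frozen
readout therefore differs from
\[
 c_o+\chi_i\sum_{j\in\cO}w_j-\sum_{j\in\cX}w_j=y_i^*
\]
by at most $3\cdot2^{-b'}\norm w_1$. Take
$b'=b+\lceil\log_2(1+3m\norm w_1)\rceil$. The states in $\cO$ are explicit
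functions of the others, so the inference claims carry over from~(a).
\end{proof}

For example, if all $|w_j|=1$, $c_o=0$, and the labels lie in $[-1,1]$, then
$q=3$ suffices. In fixed input dimension, the channels alone then attain the
asymptotic count in \eqref{eq:reserve}.

\subsection{Using the input weights}
\label{sec:generic}
For batches of high affine dimension, Proposition~\ref{prop:lower} leaves room
for about $dn$ more samples. The same construction fills this room on almost
every batch, and the exceptional batches can be recognized.

\begin{proposition}[Generic batches]\label{prop:generic}
Let $100\le R\le n$ and
\[
 m\le(n-99)^2-(n-R)^2+(d-1)(n-99).
\]
There is a nonzero polynomial $P(u_1,\dots,u_m)$, depending only on $n,R,m,d$
and evaluable in polynomial time, with the following property. For inputs in
$(0,1]^d$ with $P\ne0$, the conclusion of Theorem~\ref{thm:main} holds with $R$
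channels and with the inference certificate restricted to $u\in[0,1]^d$.
\end{proposition}
\begin{proof}
Take $r=R-99$ and $\sigma(u)=u^{(1)}$, the first coordinate. Let $V$ be a
$J\times d$ matrix with columns $V_t$ and $V_1=0$. Add $\eps^5Vu/2$ to the drive
of the states in $J$. For $\norm V\le H$ and $u\in[0,1]^d$,
Proposition~\ref{prop:inference} still applies. By
Proposition~\ref{prop:output}, the prediction is
\[
 f_E(s)+\sum_{t=2}^du^{(t)}\cR_s(V_t)+O(\eps),\qquad s=\tanh(\delta u^{(1)}).
\]
The map from $v$ to the function $s\mapsto\cR_s(v)$ is injective by
Proposition~\ref{prop:injective}, since $g_j(s)\cR_s(v)=f_{ve_j^T}(s)$ for any
$j\in J$. The elimination in Lemma~\ref{lem:dual} thus gives $k$ rational vectors
whose responses have distinct orders of vanishing. It also gives $k^2-(k-r)^2$
such matrices in $\cE$.

The hypothesis on $m$ now lets us select $m$ rational pairs $(E,V)$ whose
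responses, after division by powers of $\delta$, approximate distinct monomials
$\psi_1,\dots,\psi_m$. Each monomial has the form $(u^{(1)})^o$ or
$u^{(t)}(u^{(1)})^o$ with $t\ge2$, and the error bound is that of
Lemma~\ref{lem:dual}. Put $P=\det(\psi_l(u_i))_{i,l}$. The terms of its
permutation expansion are distinct monomials, so $P$ is not the zero polynomial.
When $P\ne0$, use this matrix as $G$ in Lemma~\ref{lem:dual}. The proofs of
Theorems~\ref{thm:chart} and~\ref{thm:main} then apply to the resulting linear
family $(E(\theta),V(\theta))$, with $H$ chosen to bound both matrices.
\end{proof}

This batch size is within $O(n+d)$ of the bound in
Proposition~\ref{prop:lower}.

\subsection{Coverage at a glance}
\begin{table}[H]
\centering\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.32\linewidth}p{0.17\linewidth}p{0.25\linewidth}@{}}
\toprule
result & hypotheses & trained & channels\\
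\midrule
\cite[Thm.~7.9]{borisevich2026}
& realization, region, and backend promises for every pass
& channels and active parameters & $3(b+\ell)$\\
\addlinespace
Thm.~\ref{thm:main} & distinct inputs, $m\le(n-99)^2$
& channels, input layer, readout & $R_*(n,m)$\\
\addlinespace
Thm.~\ref{thm:frozen}(a) & distinct $Uu_i$, $c\notin\range U$, size bound
& channels, readout & $R_*(n-\rho,m)+2\rho$\\
\addlinespace
Thm.~\ref{thm:frozen}(b) & as in (a), and labels in the range of $q$ readout weights
& channels & $R_*(n-\rho-q,m)$ ${}+2(\rho+q)$\\
\midrule
Cor.~\ref{cor:sharp} & any method, all batches, all $b$
& channels, input layer, readout & at least $n-\sqrt{(n+2)^2-m}$\\
\bottomrule
\end{tabular}
\caption{Hypotheses and reserves. Every upper bound comes with polynomial bit
cost.}
\label{tab:coverage}
\end{table}

\section{Conclusion}
Interpolation training of $\tanh$ DEQs by rank-one channels has polynomial bit
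complexity for every frozen recurrent matrix and every batch of at most
$(n-99)^2$ distinct inputs. Theorem~\ref{thm:main} needs no realization, region,
or backend promise, and it supplies an inference certificate for the trained
network. Its reserve is independent of the precision and the initial residual.
By Corollary~\ref{cor:sharp}, this reserve exceeds the worst-case minimum by at
most $203$ channels whenever $m\le\frac34(n-99)^2$.

Three questions remain. The construction uses the exponential tail of $\tanh$,
and we do not know whether the same count is attainable in polynomial time for
other smooth activations. Theorem~\ref{thm:frozen} does not cover a frozen input
matrix whose rank is close to $n$. Finally, we do not know how many channels
well-separated data require when the weights must have polynomial magnitude.

\end{document}
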